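# Weighted stable matching beyond bipartite reducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a stable matching of minimum or maximum weight is polynomial in bipartite graphs and NP-hard in general. Farczadi and Guričanová extended the polynomial case to *bipartite reducible* instances, and Cheng and Rosenbaum to instances of bounded *crossing distance*. We introduce the *conflict width* of a solvable instance with strict preferences. It is zero exactly for bipartite reducible instances and is bounded whenever the crossing distance is. It can be at most two while the crossing distance is linear in the number $n$ of agents.

Given only the preference lists of an instance of conflict width $k$, we compute an exact extended formulation of its stable matching polytope, and an optimal stable matching for arbitrary weights, in time $2^{O(k^2)}n^{O(1)}$. Under the Exponential Time Hypothesis, time $2^{o(k^2)}n^{O(1)}$ is impossible.

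We also treat instances whose stable matchings are the union of those of $\kappa$ unknown bipartite subgraphs. We solve these in time $n^{O(\kappa)}$. The exponent drops to $2^{O(\sqrt{\log\kappa})}$ if the subgraphs are truncations that share no stable matching, and to $O(\log\kappa)$ if their lattices of stable matchings are oriented consistently.

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ agents in which every agent $v$ has a strict order $\prec_v$ on its neighbors. We write $u\prec_v w$ when $v$ likes $u$ better than $w$, and $M(v)$ for the partner of $v$ in a matching $M$. An edge outside $M$ *blocks* $M$ if each endpoint is unmatched or likes the other endpoint better than its partner. A matching without blocking edges is *stable*, and an instance that has one is *solvable*. The *Weighted Stable Matching Problem* (wSMP) asks for a stable matching that minimizes or maximizes a given sum of rational edge weights.

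In a bipartite graph a stable matching always exists [14]. There wSMP reduces to a minimum cut problem [19], and the convex hull of the stable matchings has a short linear description [23,24]. In a general graph solvability can be decided in polynomial time [18], but wSMP is NP-hard [13].

It is therefore natural to ask how far the bipartite methods reach. Farczadi and Guričanová [12] call an instance *bipartite reducible* if some bipartite subgraph has the same stable matchings. They recognize such instances in polynomial time, which settles what can be done with one bipartite subgraph. This paper studies instances that are assembled from several bipartite pieces, where the pieces are not part of the input.

### 1.1 Our contribution and results

Consider statements of the form "$u$ gets $v$ or someone better". Two such statements *conflict* if no stable matching satisfies both. The graph of conflicts is bipartite exactly when the instance is bipartite reducible.

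Informally, an instance has *conflict width* at most $k$ if this graph can be taken apart, along cuts of rank at most $k$, into pieces that are bipartite up to a set of edges of rank at most $k$. Ranks are those of adjacency matrices over $\mathbb F_2$. Neither the size of the pieces nor the number of exceptional edges is restricted. The formal definition is in Section 3.

**Result 1.** *For solvable instances of conflict width $k$, wSMP can be solved in time $2^{O(k^2)}n^{O(1)}$. In the same time one can write down a linear program whose feasible region projects onto the stable matching polytope. Neither $k$ nor a decomposition has to be given.*

The case $k=0$ is the class of [12]. Instances of bounded crossing distance [7] have bounded conflict width (Corollary 1). The converse fails already at width two (Example 1). The quadratic exponent is optimal under the Exponential Time Hypothesis (ETH).

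**Result 2.** *Unless ETH fails, no algorithm solves wSMP on instances of conflict width at most $k$ in time $2^{o(k^2)}n^{O(1)}$, even for nonnegative integer weights bounded by a polynomial in $n$.*

A *cover* of an instance is a family of bipartite subgraphs whose sets of stable matchings have as their union the set of stable matchings of $G$. Bipartite reducibility is the case of one subgraph. A cover is *coherent* if the lattices of its members are oriented consistently (Definition 3). This holds, for example, if all members have the same two sides, or the same man-optimal matching.

**Result 3.** *Suppose that a solvable instance has a cover with $\kappa\ge2$ members. Without knowing the cover or $\kappa$, one can solve wSMP in time*

- *$n^{O(\kappa)}$ in general;*
- *$n^{2^{O(\sqrt{\log\kappa})}}$ if the members arise by truncating preference lists and no two share a stable matching;*
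- *$\min\{n^{O(\log\kappa)},\,2^{O(\kappa^4)}n^{O(1)}\}$ if the cover is coherent.*

We do not know whether the exponent for general covers can be made polylogarithmic in $\kappa$. All running times omit a factor polynomial in the encoding length of the weights.

### 1.2 Related work

Chen, Ding, Hu and Zang [5] proved that the fractional stable matching polytope is integral exactly when phase one of Irving's algorithm leaves a bipartite graph. The elimination procedure of [12] enlarges this class.

The closest work is that of Cheng and Rosenbaum [7]. They root the median graph of stable matchings [6] at one matching and optimize separately below each maximal element. They ask how to choose a root with few maximal elements. To this end they count the edges of the rotation poset that cross the cut defined by the root, and obtain a $2^{O(c)}n^{O(1)}$ algorithm for crossing distance $c$.

A root with $\kappa$ maximal elements gives a coherent cover of size $\kappa$. Result 3 therefore makes wSMP fixed-parameter tractable in the least number of maximal elements itself, however many edges cross. When $c$ is small, the bound of [7] remains better than ours.

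Conflict width combines the rank-width of Oum and Seymour [22] with the idea of allowing large tractable parts in a decomposition. That idea is due to Eiben, Ganian, Hamm and Kwon [10] for treewidth. See [11] for a different hybrid involving rank-width, and [8] for recent parameters based on odd cycles.

Several of our techniques adapt earlier ones.

- Algorithm 1 extends the algorithm of [22] by a step that finds a nearly bipartite part in the bipartite double cover. A similar step for vertex separators appears in [20].
- Dynamic programming over subspaces comes from [3], and its translation into a linear program follows [21].
- Encoding $k^2$ bits in a cut of rank $O(k)$ is inspired by Bergougnoux, Korhonen and Nederlof [2].
- The search in Algorithm 2 is that of Ehrenfeucht and Haussler [9] for decision trees of small rank.
- The random tournament in Lemma 7 is in the spirit of Erdős [4].

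## 2 Preliminaries

Let $\mathcal S$ be the set of stable matchings and $SM(G)$ the convex hull of their incidence vectors. We assume that $\mathcal S\neq\emptyset$ and that its members are perfect. Every solvable instance can be put in this form in polynomial time without changing $\mathcal S$ [12, Section 2]. The pairs that occur in stable matchings can also be found in polynomial time [12, Section 3].

We use four standard facts from [16].

- **(F1)** All stable matchings of an instance match the same agents.
- **(F2)** If $M,M'\in\mathcal S$ and $uv\in M\setminus M'$, then one of $u,v$ prefers $M$ and the other prefers $M'$.
- **(F3)** Giving every agent the median of its partners in three stable matchings produces a stable matching.
- **(F4)** A bipartite instance has a man-optimal stable matching, which is best for every man and worst for every woman. Symmetrically, it has a woman-optimal one.

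Facts (F2) and (F3) pass from complete lists to our setting by appending the missing agents to the ends of the lists.

**Definition 1 (Conditions and boxes).** For $uv\in E$ let $[u,v]=\{M\in\mathcal S: M(u)\preceq_u v\}$. A *condition* is a set of this form other than $\emptyset$ and $\mathcal S$. We write $\mathcal C$ for the set of conditions, with equal sets identified. A *box* is a nonempty intersection of conditions, and $\mathcal S$ itself counts as a box.

Given a cutoff $t(u)$ in the list of every agent $u$, the *truncation* $G_t$ keeps the edges $uv$ with $v\preceq_u t(u)$ and $u\preceq_v t(v)$.

**Lemma 1.**

1. *The perfect stable matchings of $G_t$ are the members of $\bigcap_u[u,t(u)]$.*
2. *The complement $\bar p=\mathcal S\setminus p$ of a condition $p$ is a condition.*
3. *(Helly property) Boxes that intersect pairwise have a common member.*

By part 1, Irving's algorithm finds a member of any intersection of conditions or shows that there is none. Together with part 2, this also lets us compare conditions. The following graph, which has at most $2|E|$ vertices, can therefore be built in polynomial time.

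The *conflict graph* $\Gamma$ has vertex set $\mathcal C$, and two conditions are adjacent if they are disjoint. For $M\in\mathcal S$ put $I(M)=\{p\in\mathcal C: M\in p\}$. Let $STAB(\Gamma)$ be the convex hull of the independent sets of $\Gamma$.

**Lemma 2.** *The map $M\mapsto I(M)$ is a bijection from $\mathcal S$ to the maximal independent sets of $\Gamma$, all of which have size $|\mathcal C|/2$. The incidence vector of $M$ is an explicit affine function of that of $I(M)$.*

So $SM(G)$ is an affine image of the face $\sum_p y_p=|\mathcal C|/2$ of $STAB(\Gamma)$. After adding a large constant to all vertex weights, wSMP becomes a maximum weight independent set problem in $\Gamma$.

For $M,M'\in\mathcal S$, let $K(M,M')$ be the truncation in which the cutoff of each agent is the worse of its two partners. By (F1) and Lemma 1, its stable matchings form the smallest box containing $M$ and $M'$. We call this box the *span* $\langle M,M'\rangle$.

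A condition $p$ is *open* in a box $B$ if both $p$ and $\bar p$ meet $B$. We call $B$ *bipartite* if its open conditions induce a bipartite subgraph of $\Gamma$. A box contained in a bipartite box is bipartite.

**Lemma 3.**

1. *The graph $K(M,M')$ is bipartite, and its sides can be named so that $M$ is man-optimal.*
2. *If the stable matchings of a bipartite subgraph all belong to $\mathcal S$, then they lie in the span of its man-optimal and woman-optimal matchings.*
3. *A box is bipartite if and only if it is a span. Two matchings that span it can be found in polynomial time.*

*In particular, the instance is bipartite reducible if and only if $\Gamma$ is bipartite.*

Lemmas 1–3 are proved in the Appendix.

## 3 Decomposing the conflict graph

For $X,Y\subseteq\mathcal C$, let $\mathrm{rk}[X,Y]$ be the rank over $\mathbb F_2$ of the submatrix of the adjacency matrix of $\Gamma$ with rows $X$ and columns $Y$. The *cut-rank* of $X$ is $\rho(X)=\mathrm{rk}[X,\mathcal C\setminus X]$. In every graph the cut-rank is symmetric and submodular [22]. Hence

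$$\rho(X\setminus Y)+\rho(Y\setminus X)\le\rho(X)+\rho(Y)\qquad\text{and}\qquad\rho(X\cap Y)\le\rho(X)+\rho(Y).\tag{1}$$

It can be minimized in polynomial time over all sets that contain one given set and avoid another [15].

**Definition 2 (Conflict width).** A *decomposition* is a rooted tree whose nodes are nonempty subsets of $\mathcal C$. The root is $\mathcal C$, and every inner node is the disjoint union of its two children. Every leaf is partitioned into two possibly empty color classes $L$ and $R$. The decomposition has *width at most $k$* if

- $\rho(U)\le k$ for every node $U$, and
- $\mathrm{rk}[L,L]+\mathrm{rk}[R,R]\le k$ for every leaf.

The *conflict width* is the least width of a decomposition. If $\mathcal C=\emptyset$, the stable matching is unique and the width is zero.

The edges between $L$ and $R$ are unrestricted. Width zero means that $\Gamma$ is bipartite, so by Lemma 3 it characterizes bipartite reducibility. Using singleton leaves shows that the conflict width is at most the rank-width of $\Gamma$.

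**Example 1.** We use a standard way of encoding a graph $F$ as an instance $G_F$ (compare [13]). Every vertex $i$ of $F$ gets four agents with the following lists, best first.

$$\begin{array}{c|l}
a_i & b_i,\ \text{all } a_j \text{ with } ij\in E(F),\ d_i\\
b_i & c_i,\ a_i\\
c_i & d_i,\ b_i\\
d_i & a_i,\ c_i
\end{array}$$

In a perfect matching each gadget is either *off*, using $a_ib_i$ and $c_id_i$, or *on*, using $b_ic_i$ and $d_ia_i$. No edge inside a gadget blocks, and $a_ia_j$ blocks exactly when both gadgets are on. By (F1), the stable matchings thus correspond to the independent sets of $F$. The conditions are $\mathrm{on}(i)$ and $\mathrm{off}(i)$. The graph $\Gamma$ is a copy of $F$ on the vertices $\mathrm{on}(i)$, with a pendant vertex $\mathrm{off}(i)$ attached to each.

Now let $F$ have vertices $x_i,y_i,z_i$ for $i\le t$. Include all edges $x_iy_j$, the edges $z_ix_i$ and $z_iy_i$, and any further edges with exactly one end among the $z_i$. Take

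$$L=\{\mathrm{on}(x_i),\mathrm{on}(y_i),\mathrm{off}(z_i):i\le t\},\qquad R=\mathcal C\setminus L.$$

The edges inside the color classes form a single complete bipartite graph. So the one-node decomposition has width two.

On the other hand, $F$ has $t=n/12$ disjoint triangles. In every stable matching, each triangle has an edge with both gadgets off. Such an edge gives crossing edges in the sense of [7], so the crossing distance is at least $n/12$.

### 3.1 Algorithm

The difficulty in finding a decomposition is that a leaf may be large and its coloring is unknown. We find a leaf and its coloring together, by submodular minimization. For disjoint $L,R\subseteq\mathcal C$ define

$$f(L,R)=\mathrm{rk}[L,\mathcal C\setminus R]+\mathrm{rk}[R,\mathcal C\setminus L].$$

Write $r=\mathrm{rk}[L,L]+\mathrm{rk}[R,R]$. Since rank is monotone and subadditive,

$$\max\{r,\ \rho(L\cup R)\}\ \le\ f(L,R)\ \le\ r+2\rho(L\cup R).\tag{2}$$

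**Lemma 4.** *Given disjoint $L_0,R_0\subseteq\mathcal C$, one can minimize $f(L,R)$ over all disjoint $L\supseteq L_0$, $R\supseteq R_0$ in polynomial time.*

*Proof.* Form the graph on $\mathcal C\times\{0,1\}$ in which $(p,0)$ is adjacent to $(q,1)$ whenever $pq$ is an edge of $\Gamma$. Let $\tilde\rho$ be its cut-rank, and let $\sigma$ be the automorphism exchanging the two layers.

Disjoint pairs $(L,R)$ correspond to the sets $A=(L\times\{0\})\cup(R\times\{1\})$ with $A\cap\sigma A=\emptyset$. The cut matrix of such a set consists of two blocks with no common row or column, and so $\tilde\rho(A)=f(L,R)$.

Let $A_0$ correspond to $(L_0,R_0)$. Choose $A$ minimizing $\tilde\rho$ among all sets that contain $A_0$ and avoid $\sigma A_0$. This is a relaxation of our problem. The set $A'=A\setminus\sigma A$ contains $A_0$ and is disjoint from $\sigma A'$. By (1),

$$2\tilde\rho(A')=\tilde\rho(A\setminus\sigma A)+\tilde\rho(\sigma A\setminus A)\le\tilde\rho(A)+\tilde\rho(\sigma A)=2\tilde\rho(A).$$

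Hence $A'$ gives an optimal pair. ∎

**Algorithm 1.** Given $k$, start from the root $\mathcal C$ and process each unfinished node $U$ as follows.

1. If $|U|=1$, make $U$ a leaf.
2. Otherwise, if $\rho(U)\le4k$, pick $p\in U$ and create the children $\{p\}$ and $U\setminus\{p\}$.
3. Otherwise choose $Z\subseteq\mathcal C\setminus U$ with $|Z|=\mathrm{rk}[Z,U]=4k+1$.
   - (i) If some $Y$ has $\rho(Y)\le k$ and $k<|Z\cap Y|\le3k$, create the children $U\cap Y$ and $U\setminus Y$.
   - (ii) If not, look for disjoint $L,R$ with $f(L,R)\le3k$ such that $W=L\cup R$ has $|Z\cap W|>3k$. If they exist, create the child $U\setminus W$ and the finished leaf $U\cap W$, colored by $L$ and $R$. When $U\subseteq W$, the node $U$ itself becomes this leaf.
   - (iii) If both searches fail, report that the conflict width exceeds $k$.

**Theorem 1.** *Algorithm 1 runs in time $2^{O(k)}n^{O(1)}$. It returns a decomposition of width at most $7k+1$, or correctly reports that the conflict width exceeds $k$.*

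*Proof.* We show that every unfinished node has cut-rank at most $4k+1$. This holds at the root. Step 2 preserves it, because removing one vertex raises the cut-rank by at most one.

In Step 3 we have $\rho(U)=4k+1$. For any $Y\subseteq\mathcal C$, the set $Z\cap Y$ lies in $Y\setminus U$, and therefore $\rho(Y\setminus U)\ge\mathrm{rk}[Z\cap Y,U]=|Z\cap Y|$. By (1),

$$\rho(U\setminus Y)\le\rho(U)+\rho(Y)-|Z\cap Y|.\tag{3}$$

In case (i), apply (3) to $Y$ and to its complement. Both children have cut-rank less than $\rho(U)$. In particular neither equals $U$, so both are nonempty.

In case (ii), (2) gives $\rho(W)\le3k$. By (3) we get $\rho(U\setminus W)<\rho(U)$, and hence $U\cap W\ne\emptyset$. The new leaf has cut-rank at most $7k+1$ by (1). The ranks of its color classes sum to at most $3k$ by (2). This proves the bound on the width.

Suppose next that a decomposition of width at most $k$ exists and that search (i) fails. Then every node of that decomposition contains at most $k$, or more than $3k$, elements of $Z$. Take a lowest node $W$ with $|Z\cap W|>3k$. If it had children, we would get $|Z\cap W|\le2k$. So it is a leaf, and its color classes satisfy $f(L,R)\le3k$ by (2). Thus search (ii) succeeds.

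For search (i), we try every value of $Z\cap Y$ and minimize $\rho$. For search (ii), we apply Lemma 4 to all disjoint $L_0,R_0\subseteq Z$ with $|L_0\cup R_0|>3k$. The tree has fewer than $2|\mathcal C|$ nodes, which gives the running time. ∎

## 4 Describing the stable matching polytope

This section proves Result 1.

**Theorem 2.** *For an instance of conflict width $k$, one can solve wSMP and construct an extended formulation of $SM(G)$ in time $2^{O(k^2)}n^{O(1)}$.*

### 4.1 States and options

We need a relation between rank and maximal independent sets. Its proof is in the Appendix.

**Lemma 5.** *Suppose that a graph has $s$ maximal independent sets and that its adjacency matrix has rank $h$ over $\mathbb F_2$. Then $s\le2^{h^2}$ and $h\le s^2$. The maximal independent sets can be listed in time $2^{h^2}$ times a polynomial.*

Fix a decomposition of width at most $h$. For a node $U$ and $p\in U$, let $a_U(p)$ be the row of $p$ in the adjacency matrix, restricted to the columns outside $U$. For $X\subseteq U$ put

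$$\mathrm{cl}_U(X)=\{p\in U: a_U(p)\text{ is a linear combination of the } a_U(q),\ q\in X\}.$$

A vertex outside $U$ with no neighbor in $X$ has no neighbor in $\mathrm{cl}_U(X)$.

The sets $\mathrm{cl}_U(X)$ are the *states* of $U$. Each is determined by a subspace of a space of dimension at most $h$. So there are at most $2^{h^2}$ states, and they can be listed by listing subspaces. The only state of the root is $\mathcal C$.

Every state $S$ of a node $U$ has a set of *options*.

- If $U$ has children $U_1,U_2$, an option is a pair $(S_1,S_2)$ of their states such that $S_1\cup S_2\subseteq S$ and no edge joins $S_1$ to $S_2$.
- If $U$ is a leaf with classes $L,R$, an option is a set $S\cap(I\cup J)$, where $I$ and $J$ are maximal independent sets of $\Gamma[L]$ and $\Gamma[R]$.

An option at a leaf induces a bipartite graph. By Lemma 5, all states and options can be listed in time $2^{O(h^2)}n^{O(1)}$.

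**Lemma 6.** *At a leaf, the independent subsets of a state $S$ are the independent subsets of its options. At an inner node, they are the sets $X_1\cup X_2$, where $(S_1,S_2)$ is an option of $S$ and each $X_i$ is an independent subset of $S_i$.*

*Proof.* At a leaf, extend the two color classes of an independent set to maximal independent sets of $\Gamma[L]$ and $\Gamma[R]$. At an inner node, every set of the stated form is independent and lies in $S$.

Conversely, let $X\subseteq S$ be independent. Put $X_i=X\cap U_i$ and $S_i=\mathrm{cl}_{U_i}(X_i)$. Since $a_U(p)$ is a restriction of $a_{U_i}(p)$, we have $S_i\subseteq\mathrm{cl}_U(X)\subseteq S$. No vertex of $X_2$ has a neighbor in $X_1$, so none has a neighbor in $S_1$. Thus no vertex of $S_1$ has a neighbor in $X_2$, and so none has a neighbor in $S_2$. Hence $(S_1,S_2)$ is an option. ∎

### 4.2 Proof of Theorem 2

Run Algorithm 1 with parameters $0,1,2,\dots$ until it succeeds. This gives a decomposition of width at most $7k+1$. By Lemma 2, it suffices to optimize over $STAB(\Gamma)$ and to describe that polytope.

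To optimize, compute the heaviest independent subset of every state, working from the leaves upwards. By Lemma 6, an inner node requires only a maximum over its options. A leaf requires one bipartite independent set computation per option, which is a minimum cut problem.

For the formulation, introduce a variable $\lambda(U,S)$ for each state and a variable $\mu(U,S,o)\ge0$ for each option. For each option at a leaf, also introduce a vector $y^{U,S,o}\in\mathbb R^{\mathcal C}$ supported on $o$. Impose

$$\begin{aligned}
\lambda(\mathcal C,\mathcal C)&=1,\\
\lambda(U,S)&=\sum_o\mu(U,S,o)&&\text{for each state } S \text{ of each node } U,\\
\lambda(U_i,S')&=\sum_S\ \sum_{o=(S_1,S_2):\,S_i=S'}\mu(U,S,o)&&\text{for each state } S' \text{ of each child } U_i \text{ of } U,\\
y^{U,S,o}&\in\mu(U,S,o)\cdot STAB(\Gamma[o])&&\text{for each option at a leaf},\\
y&=\sum y^{U,S,o}.
\end{aligned}$$

Since $\Gamma[o]$ is bipartite, the fourth line is a short linear system. It says that each coordinate lies between $0$ and $\mu(U,S,o)$, and that the two coordinates of each edge sum to at most $\mu(U,S,o)$.

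Applying Lemma 6 from the root downwards extends every independent set to a $0/1$ solution.

Conversely, take any solution and run the following random process from the root. In state $S$ at node $U$, choose option $o$ with probability $\mu(U,S,o)/\lambda(U,S)$. At an inner node, pass the two states of $o$ to the children. At a leaf, draw an independent subset of $o$ whose expected incidence vector is $y^{U,S,o}/\mu(U,S,o)$.

By induction, $U$ receives state $S$ with probability $\lambda(U,S)$. The union of the sets drawn is independent by Lemma 6, and its expected incidence vector is $y$. Hence the system projects onto $STAB(\Gamma)$. ∎

## 5 Lower bound

ETH implies that 3-colorability of graphs on $N$ vertices cannot be decided in time $2^{o(N)}$ [17].

**Theorem 3.** *Assuming ETH, wSMP on instances of conflict width at most $k$ cannot be solved in time $2^{o(k^2)}n^{O(1)}$. This holds even for polynomially bounded nonnegative integer weights, and even if a one-node decomposition of width at most $k$ is given.*

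*Proof.* Let $D$ be a graph on $N$ vertices and put $k=2\lceil\sqrt N\rceil$. Split its vertices into $k$ blocks of size at most $k/2$. Using two bits per vertex, let every $x\in\mathbb F_2^k$ encode an assignment of three colors to a block, in such a way that every assignment has a code.

*A graph of small rank.* Take disjoint copies of the following two subsets of $\mathbb F_2^k\times\mathbb F_2^k$:

$$X=\{(s,x):s\ne0\}\cup\{(0,0)\},\qquad Y=\{(y,t):t\ne0\}\cup\{(0,0)\}.$$

Join a vector of $X$ to a vector of $Y$ when their inner product is $1$. The adjacency matrix of this graph $F_0$ has rank at most $4k$.

Let $I$ be independent in $F_0$, with parts $I_X\subseteq X$ and $I_Y\subseteq Y$. The two parts generate orthogonal subspaces, so $|I_X||I_Y|\le2^{2k}$.

Suppose that equality holds. Then both parts are subspaces, and their dimensions sum to $2k$. Projection to the first $k$ coordinates is injective on $I_X$, and projection to the last $k$ is injective on $I_Y$. Both dimensions therefore equal $k$, and $I_X=\{(s,Ts):s\in\mathbb F_2^k\}$ for some matrix $T$. Conversely, every $T$ attains equality, with $I_Y=\{(T^{\top}t,t):t\in\mathbb F_2^k\}$.

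*Rewards.* Give each pair in $X\times Y$ the reward $2^{4k}$. Let $e_1,\dots,e_k$ be the unit vectors. For $i<j$, give the pair $\{(e_i,x),(e_j,x')\}\subseteq X$ the reward $1$ if $x$ on block $i$ and $x'$ on block $j$ properly color the union of these blocks. The reward of $I$ is the sum over the pairs it contains.

The unit rewards total less than $2^{4k}$. So $I$ has reward at least $2^{6k}+\binom k2$ exactly when it comes from a matrix $T$ whose columns encode a proper coloring of $D$.

*Replacing rewards by weights.* Extend $F_0$ to a vertex-weighted graph $F$, starting from zero weights. For each pair $\{\alpha,\beta\}$ with reward $r$, add $r$ to the weights of $\alpha$ and $\beta$. Also add a new vertex of weight $r$ that is adjacent to just $\alpha$ and $\beta$.

The best extension of $I$ takes all new vertices with no neighbor in $I$. The pair then contributes $2r$ if both $\alpha,\beta\in I$, and $r$ otherwise. So the maximum weight of an independent set of $F$ is the maximum reward plus a known constant.

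*The instance.* Take $G_F$ from Example 1. Give $a_ib_i$ the weight of $i$, and all other edges weight zero. A stable matching of minimum weight switches on an independent set of maximum weight, so it decides whether $D$ is 3-colorable.

Let $L$ consist of the on-conditions of $X\cup Y$ and the off-conditions of the new vertices, and let $R=\mathcal C\setminus L$. Then $\Gamma[L]$ is $F_0$ together with isolated vertices, and $\Gamma[R]$ has no edges. The conflict width is thus at most $4k$.

Finally, $n=2^{\Theta(k)}$ and all weights are $2^{O(k)}$. An algorithm as in the statement would decide 3-colorability in time $2^{o(k^2)}=2^{o(N)}$. ∎

## 6 Covering by bipartite instances

Let $K_1,\dots,K_\kappa$ be a cover, and name the two sides of each $K_i$. Let $M_i$ and $M_i'$ be its man-optimal and woman-optimal matchings, and put $P_i=\langle M_i,M_i'\rangle$. By Lemma 3, the $P_i$ are bipartite boxes with union $\mathcal S$. If $K_i$ is a truncation, its stable matchings already form a box, and this box equals $P_i$.

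### 6.1 Coherent covers

**Definition 3.** The cover is *coherent* if the sides can be named so that there are no condition $p$ and indices $i,j$ with $M_i,M_j'\in p$ and $M_i',M_j\notin p$.

In other words, no agent crosses the same threshold of its list downwards from $M_i$ to $M_i'$ and upwards from $M_j$ to $M_j'$. This is immediate if all the $M_i$ are equal. By (F4), it also holds if all the $K_i$ have the same men.

Given a coherent cover, color a condition *red* if for some $i$ it contains $M_i$ but not $M_i'$. Color it *blue* otherwise. A condition that meets $P_j$ contains $M_j$ or $M_j'$, since otherwise its complement would contain $P_j$. Coherence and the definition of the colors then give:

$$\text{a red condition that meets } P_j \text{ contains } M_j,\ \text{ and a blue one contains } M_j'.\tag{4}$$

**Theorem 4.** *An instance with a coherent cover of size $\kappa$ has conflict width at most $2\kappa^2$.*

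*Proof.* Let $L$ and $R$ be the sets of red and blue conditions. By the Helly property, the conditions in an independent subset of $L$ have a common matching, which lies in some $P_j$. By (4), the subset is contained in the independent set $L\cap I(M_j)$. Hence $\Gamma[L]$ has at most $\kappa$ maximal independent sets. The same holds for $\Gamma[R]$. By Lemma 5, the one-node decomposition has width at most $2\kappa^2$. ∎

**Corollary 1.** *An instance of crossing distance $c$ has conflict width at most $2\cdot9^c$.*

*Proof.* By [7, Corollary 5.4], the median graph of stable matchings has a root $\eta$ for which the rooted semilattice has at most $3^c$ maximal elements. A matching $M$ lies below $\mu$ when it is the median of $\eta$, $M$ and $\mu$. Medians in this graph are those of (F3) [6], so such an $M$ lies in $\langle\eta,\mu\rangle$. The graphs $K(\eta,\mu)$ with $\mu$ maximal therefore form a cover. By Lemma 3 they share the man-optimal matching $\eta$, so the cover is coherent. ∎

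### 6.2 Branching algorithm

The next algorithm makes no reference to a cover.

**Algorithm 2.** $\mathrm{Split}(B,d)$, for a box $B$ and an integer $d\ge0$:

1. While $B$ is not bipartite:
   - (i) If $d=0$, fail.
   - (ii) Call $\mathrm{Split}(B\cap p,d-1)$ for the open conditions $p$ until one call succeeds. If none does, fail.
   - (iii) Keep the boxes returned by the successful call, and replace $B$ by $B\cap\bar p$.
2. Return $B$ together with the boxes kept.

A successful call partitions its input into bipartite boxes. Each round reduces the number of open conditions, so a call makes at most $|\mathcal C|^2$ direct recursive calls. The running time is therefore $n^{O(d+1)}$.

For disjoint boxes we need the following lemma, which is proved in the Appendix.

**Lemma 7.** *Let a box $B$ be partitioned into $s$ boxes, where $2\le s\le2^{a^2}$ for a positive integer $a$. Then some condition that meets $B$ is disjoint from more than $2^{-6a}s$ of the parts.*

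**Theorem 5.** *If the instance has a cover of size $\kappa\ge2$, then $\mathrm{Split}(\mathcal S,d)$ succeeds for*

1. *$d=\kappa-1$;*
2. *$d=\lfloor\log_2\kappa\rfloor$, if the cover is coherent;*
3. *$d=\lfloor2^{6a}\ln\kappa\rfloor$ with $a=\lceil\sqrt{\log_2\kappa}\,\rceil$, if the cover consists of truncations with pairwise disjoint sets of stable matchings.*

*Proof.* Let $s(B)\ge1$ be the number of indices $i$ such that $P_i$ meets $B$. In the three cases, define $\varphi(B)$ to be

$$s(B)-1,\qquad\lfloor\log_2s(B)\rfloor,\qquad\lfloor2^{6a}\ln s(B)\rfloor,$$

respectively. This nonnegative integer does not increase when $B$ shrinks. We show that every non-bipartite box $B$ has an open condition $p$ with $\varphi(B\cap p)<\varphi(B)$. Induction on $d$ then shows that $\mathrm{Split}(B,d)$ succeeds whenever $\varphi(B)\le d$.

*Case 1.* Take a box $P_i$ that meets $B$. Since $B$ is not bipartite, $B\not\subseteq P_i$. So some condition $q$ contains $P_i$ but not $B$. Then $p=\bar q$ is open in $B$ and misses $P_i$.

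*Case 2.* Since $B$ is not bipartite, two of its open conditions have the same color and are disjoint. By (4), no $P_i$ meets both. One of them, say $p$, thus satisfies $s(B\cap p)\le s(B)/2$.

*Case 3.* The nonempty sets $P_i\cap B$ partition $B$ into bipartite boxes, so there are at least two of them. Lemma 7 gives a condition $p$ that meets $B$ and satisfies $s(B\cap p)<(1-2^{-6a})s(B)$. It is open, and $2^{6a}\ln s$ drops by at least one. ∎

Now run Algorithm 2 on $\mathcal S$ with $d=0,1,2,\dots$ until it succeeds. By Lemma 3, every box returned is the set of stable matchings of an explicit bipartite graph. We solve wSMP on each of these graphs and keep the best solution. Together with Theorems 2 and 4, this proves Result 3. Applying Balas' formulation for a union of polytopes [1] to the bipartite descriptions [23] also gives an extended formulation of $SM(G)$ within the same time bounds.

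## Appendix

**Proof of Lemma 1.** (1) A member of the intersection lies in $G_t$ and is stable there. Conversely, let $M$ be a perfect stable matching of $G_t$. Every deleted edge is below the cutoff of one endpoint, and that endpoint prefers its partner in $M$. So $M$ is stable in $G$ and respects all cutoffs.

(2) Let $p=[u,v]$. Among the partners of $u$ in matchings of $\bar p$, let $v'$ be the best. Then $M\in\bar p$ if and only if $v'\preceq_uM(u)$. Apply (F2) to $M$ and a stable matching containing $uv'$. It shows that this is equivalent to $M(v')\preceq_{v'}u$. Hence $\bar p=[v',u]$.

(3) A condition that contains two of three stable matchings contains their median, and so does a box. We use induction on the number $h$ of boxes. The case $h\le2$ is trivial. For $h\ge3$ and $i=1,2,3$, choose a matching that lies in all the boxes except possibly the $i$th. The median of these three matchings lies in every box. ∎

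**Proof of Lemma 2.** The set $I(M)$ is independent. It contains exactly one condition from each complementary pair, so it is maximal and has size $|\mathcal C|/2$. By the Helly property, every independent set is contained in some $I(M)$.

Let $v^-$ immediately precede $v$ in the list of $u$. Then

$$\mathbf 1[uv\in M]=\mathbf 1\big[M\in[u,v]\big]-\mathbf 1\big[M\in[u,v^-]\big],$$

where the last term is zero if $v$ is the first choice of $u$. Each term on the right is a constant or a coordinate of the incidence vector of $I(M)$. This gives the affine map, and it also shows that $M\mapsto I(M)$ is injective. ∎

**Proof of Lemma 3.** (1) Let $A$ be the set of agents who prefer $M$, let $A'$ be the set of those who prefer $M'$, and let $C$ contain the rest. The cutoff of every $u\in A\cup C$ is $M'(u)$. An edge of $K(M,M')$ inside $A\cup C$ therefore belongs to $M'$, since otherwise it would block $M'$. By (F2) it belongs to $M$ as well. The same holds for edges inside $A'\cup C$.

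So the graph consists of edges between $A$ and $A'$, together with the isolated edges of $M\cap M'$. Take as men the agents of $A$ and one end of each isolated edge. In $M$ every woman is matched at her cutoff, so $M$ is man-optimal by (F4).

(2) By (F4), no agent does worse in a stable matching of the subgraph than in the worse of the two extreme matchings.

(3) A condition that is open in $\langle M,M'\rangle$ contains exactly one of $M,M'$. This gives a proper 2-coloring of the open conditions.

Conversely, suppose that the open conditions of $B$ split into independent sets $L$ and $R$. By the Helly property, some $M\in B$ lies in all conditions of $L$, and some $M'\in B$ lies in all conditions of $R$. Irving's algorithm finds such matchings. Let $p$ be a condition containing both. If $p$ were open, then $\bar p$ would be open and would contain $M$ or $M'$, which is impossible. Hence $p\supseteq B$. It follows that $B=\langle M,M'\rangle$.

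The last claim follows by applying the three parts to the box $\mathcal S$, in which all conditions are open. ∎

**Proof of Lemma 5.** A maximal independent set $I$ is exactly the set of vertices with no neighbor in $I$. These are the coordinates on which the subspace generated by the rows of $I$ vanishes. The row space has at most $2^{h^2}$ subspaces, as each is generated by $h$ vectors. We list them and test the corresponding vertex sets.

For the second bound, fix a maximal independent set $I$. For any vertex $v$, extend $\{v\}\cup(I\setminus N(v))$ to a maximal independent set $I_v$. Then $I_v\cap I=I\setminus N(v)$. So the rows indexed by $I$ form a matrix with at most $s$ distinct columns, which has rank at most $s$. The $s$ choices of $I$ cover all rows, and hence $h\le s^2$. ∎

**Proof of Lemma 7.** Put $\varepsilon=2^{-6a}$ and $r=2^{4a}$. Suppose that every condition that meets $B$ is disjoint from at most $\varepsilon s$ parts. We construct a member of $B$ that lies in no part.

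For distinct parts $P,Q$, choose a condition $\ell(P,Q)$ that contains $Q$ and misses $P$. One exists by the Helly property, applied to $P$ and the conditions containing $Q$. Let $\mathcal K(P,Q)$ be the set of parts that it misses. Then $P\in\mathcal K(P,Q)$, $Q\notin\mathcal K(P,Q)$ and $|\mathcal K(P,Q)|\le\varepsilon s$.

*Sampling parts.* Draw parts $Q_1,\dots,Q_r$ uniformly and independently. A fixed set $\mathcal K(P,Q)$ receives more than $a$ draws with probability at most

$$(r\varepsilon)^{a+1}=2^{-2a(a+1)}<s^{-2}.$$

So we may fix the draws in such a way that every $\mathcal K(P,Q)$ receives at most $a$. In particular, no part is drawn more than $a$ times. For $Q_i\ne P$ put

$$J(P,i)=\{j:Q_j\in\mathcal K(P,Q_i)\}.$$

This set has at most $a$ elements and does not contain $i$.

*Choosing a tournament.* Orient all pairs of $\{1,\dots,r\}$ uniformly and independently. Call $(P,i)$ *safe* if $Q_i\ne P$ and $j\to i$ for all $j\in J(P,i)$.

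Fix $P$. At least $r-a$ indices have $Q_i\ne P$, and each of them is safe with probability at least $2^{-a}$. The events for $i$ and $j$ involve a common pair only if $j\in J(P,i)$ and $i\in J(P,j)$. So each event shares a pair with at most $a$ others. Greedily, we can select at least $(r-a)/(a+1)\ge2^aa^2$ events that involve disjoint sets of pairs, and these events are independent.

The probability that $P$ has no safe index is therefore at most $e^{-a^2}<1/s$. Fix a tournament in which every part has a safe index.

*The contradiction.* Consider the conditions $\ell(P,Q_i)$ over all safe pairs $(P,i)$. They all meet $B$. We claim that they intersect pairwise. Let $(P,i)$ and $(P',j)$ be safe. If $i=j$, both conditions contain $Q_i$. Otherwise assume by symmetry that $i\to j$. Safety of $(P,i)$ gives $j\notin J(P,i)$, so $\ell(P,Q_i)$ meets $Q_j\subseteq\ell(P',Q_j)$.

By the Helly property, some $M\in B$ satisfies all these conditions. Every part is missed by one of them, so $M$ lies in no part. This contradiction proves the lemma. ∎
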